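\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\bx}{\mathbf x}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\argmax}{argmax}
\DeclareMathOperator{\rank}{rank}

\title{The Optimal In-Context Risk of One-Layer Transformers\\ with an Argmax Head, from One-Nearest Neighbor to Bayes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A one-layer transformer with simplex-coded labels and an argmax head can be trained to reproduce the one-nearest-neighbor rule on $K$ classes. The simplex occupies $K-1$ dimensions, which next-token predictors do not have. We determine the best distribution-free guarantee at every width $m$. With one attention head, the optimal ratio of limiting risk to Bayes risk is $1+\Theta(\gamma)$, where $\gamma$ is the entrywise distance from the Gram matrix of the simplex to the matrices of rank $m$. With any fixed number $H$ of heads, it is $1+\Theta(m^{-1/2})$ when $2(m+H)\le K\le\mathrm{poly}(m)$. When $K>100^m$, the optimal ratio for one head is exactly $2$, so one-nearest neighbor cannot be beaten. The lower bounds allow arbitrary scores, positional encodings and real weights.
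\end{abstract}

\section{Introduction}

\citet{li2024} proved that a softmax attention layer can be trained to act as a one-nearest-neighbor (1-NN) classifier in context. \citet{athreya2026} extended this to $K$ classes by encoding the labels as vertices of a simplex and predicting with an argmax head. Their motivation is next-token prediction, and their rates do not deteriorate with $K$. Their token dimension, however, grows with $K$, whereas the vocabulary of a language model is much larger than its width.

Two questions follow. What is lost when the simplex does not fit? And is 1-NN, whose limiting risk can be twice the Bayes risk, the right rule for such a model to learn? We answer both by finding the smallest factor by which a one-layer model of width $m$ must exceed the Bayes risk on some task.

For one head, this factor is $1$ plus a quantity comparable to the distance from the simplex to rank $m$ (Theorem~\ref{thm:main}). Bayes consistency is therefore possible exactly when $m\ge K-1$. Any fixed number of heads obeys the same law, up to a constant and a bounded shift in $m$. Below a threshold $m=\Theta(\log K)$, the factor for one head is exactly $2$, and 1-NN is optimal (Theorem~\ref{thm:nn}). Finally, a narrow head fitted to true labels by cross entropy pays at least as much at any depth, and can do arbitrarily worse than 1-NN (Theorem~\ref{thm:ce}).

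The main difficulty is that attention need not average. It can single out positions, favor labels, and cancel very large values across heads. We reduce every such model to a polynomial in the label distribution, and then extract an approximate simplex from the coefficients of that polynomial.

\section{Related works}

\subsection{Theory for one-layer transformers}
The papers above, and the chain-of-thought extension of \citet{wu2026}, study how a prescribed nearest-neighbor rule is learned. We compare the whole architecture with the Bayes rule.

The closest lower bound is due to \citet{yehudai2024}. One layer that outputs the exact count of the most frequent token needs $\text{width}\times\text{heads}\times\text{bits}=\Omega(\min\{K,N\})$. They also give Welch-type and packing bounds for a histogram construction and for Lipschitz networks. Their model includes a feedforward network, but their bounds concern counts on worst-case strings. Ours concern classification risk on independent samples, restrict neither precision nor weight size, and have matching upper bounds. Clearing softmax denominators to obtain a polynomial is an established device, used for Boolean functions by \citet{hsu2026} and \citet{rajaraman2026}.

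\subsection{Simplex encoding}
The simplex code is due to \citet{mroueh2012}. A consistent convex surrogate needs $K-1$ dimensions \citep{ramaswamy2016}. \citet{nueve2024} study the failures of lower-dimensional codes, and \citet{ramaswamy2018} use binary codes of length $\log_2K$. \citet{zhang2025} bound the excess risk of a label embedding by its coherence, and our upper bound in Theorem~\ref{thm:main} is their argument applied to attention. Low-rank approximation of the identity also governs deterministic frequency sketches \citep{nelson2014}. These results concern a fixed surrogate or linear sketch, and do not give lower bounds for general attention.

A narrow head limits the distributions that a model can express \citep{yang2018}, although two dimensions suffice to express any top prediction \citep{godey2026}. Our obstruction lies in computing that prediction from the prompt.

\subsection{Nearest neighbor algorithms}
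\citet{cover1967} showed that the limiting risk of 1-NN is at most twice the Bayes risk. This holds for every distribution, while kernel rules attain the Bayes risk for every distribution \citep{devroye1989,devroye1996}. These two rules turn out to be the optimal one-head transformers at the two ends of the range of widths.

\section{Setup and assumptions}

Throughout, $K\ge2$ is the number of classes, $m\ge2$ is the width, $d\ge2$ is the input dimension, and $N$ is the context length. Every argmax returns the smallest maximizing index. Ties in distance are also broken by index.

\subsection{Problem Setup}
A \emph{task} is a distribution $P$ of pairs $(x,c)\in\mathcal S^{d-1}\times[K]$. We write $\eta(x)$ for the conditional law of the label and $R^*(P)=\E[1-\max_c\eta_c(x)]$ for the Bayes risk. A prompt consists of $N+1$ independent draws $(x_j,c_j)$, with $c_{N+1}$ hidden, and $\bx=(x_1,\dots,x_{N+1})$. The task with input law $\nu$ and labels drawn from $\eta$ independently of the inputs is denoted $P_{\nu,\eta}$.

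A classifier $f$ predicts $c_{N+1}$ for each $N$, with error probability $R_N(f,P)$. Its \emph{Cover--Hart factor} $\rho(f)$ is the least $\rho$ such that
\[
\limsup_{N\to\infty}R_N(f,P)\le\rho\,R^*(P)\qquad\text{for every task }P,
\]
and is infinite if there is none. Bayes consistency means $\rho(f)=1$. The 1-NN rule has factor $2$.

\paragraph{Distance to the simplex.}
The centered one-hot code has Gram matrix $J=I_K-\one\one^\top/K$. Define
\begin{equation}
\gamma(K,m)=\min\{\|B-J\|_{\max}: B\in\R^{K\times K},\ \rank B\le m\},
\end{equation}
where $\|\cdot\|_{\max}$ is the largest absolute entry. Then $0\le\gamma<1$, and $\gamma=0$ exactly when $m\ge K-1$.

\paragraph{Model.}
Head $h$ gives token $j$ a weight $\kappa^h_j(c_j;\bx)\ge0$ and a value $v^h_j(c_j;\bx)\in\R^m$. For $j=N+1$ the label is replaced by a blank. The model computes
\begin{equation}\label{eq:model}
z=z_0(\bx)+\sum_h\frac1{Z_h}\sum_{j=1}^{N+1}\kappa_j^hv_j^h,\qquad
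Z_h=\sum_{j=1}^{N+1}\kappa_j^h>0,\qquad
\hat c=\argmax_{a\in[K]}(Az)_a,
\end{equation}
with $A\in\R^{K\times m}$. The weights, values and residual term $z_0$ are arbitrary measurable functions. All of them, and $A$, may change with $N$.

\subsection{Assumptions on the attention heads}
A head is \emph{label-blind} if its weights do not depend on the labels. Otherwise it is \emph{label-aware}.

\begin{assumption}[Order]\label{ass:order}
The model has order at most $H$. Its order is the number of label-aware heads, plus one if it has any label-blind heads.
\end{assumption}

Let $\rho_H(K,m)$ be the infimum of $\rho(f)$ over the models \eqref{eq:model} satisfying Assumption~\ref{ass:order}.

\begin{remark}
Every model with $H$ heads has order at most $H$. Order one covers a single head with any key--query matrix, including the model of \citet{athreya2026}. It also covers any number of label-blind heads. Hard attention and all positional encodings are included.
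\end{remark}

\section{Main results}

All proofs are in the appendix. Two lemmas lead to the main lower bound. The first removes the context length and the sampling noise.

\begin{lemma}[Polynomial reduction]\label{lem:poly}
Fix a model of order at most $H$, a context length and the inputs $\bx$. There is a homogeneous polynomial map $L:\R^K\to\operatorname{range}(A)$ of degree $H$ with the following property. If the labels are drawn independently from $\eta$, every nonzero entry of $\eta$ is at least $\alpha$, and $a\ne\argmax L(\eta)$, then
\[
\Pp(\hat c\ne a)\ge\tfrac14(\alpha/9)^H.
\]
\end{lemma}

The second uses a finite family of nearly tied label distributions. Let $Y=\{i/(2H+2):1\le i\le H+1\}$ and $0<\tau\le1/4$. A \emph{$\tau$-test} is a probability vector proportional to
\begin{equation}\label{eq:test}
(1+\tau)e_a+(1-\tau)e_b+\sum_{t\in T}y_te_t,
\qquad a\ne b,\quad T\subseteq[K]\setminus\{a,b\},\quad|T|\le H,\quad y_t\in Y.
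\end{equation}
Its mode $a$ leads every other class by at least $2\tau/(H+2)$. Its nonzero entries are at least $1/((2H+2)(H+2))$.

\begin{lemma}[Extracting the simplex]\label{lem:rank}
There is a constant $C_H\ge2$, depending only on $H$, with the following property. Let $L$ be a homogeneous polynomial map of degree $H$ from $\R^K$ into a subspace $V\subseteq\R^K$ of dimension at most $m$. If $\argmax L(\eta)$ is the mode of $\eta$ for every $\tau$-test, then $\gamma(K,m+H-1)\le C_H\tau$.
\end{lemma}

\begin{theorem}[Optimal risk at every width]\label{thm:main}
There are constants $\beta_H>0$, depending only on $H$, such that for all $K$, $m$ and $H$,
\[
1+\beta_H\,\gamma(K,m+H-1)\ \le\ \rho_H(K,m)\ \le\ \min\{2,\ 1+6\gamma(K,m)\}.
\]
The upper bound uses one label-blind head. The lower bound also holds additively at every context length: for each $N$, each model has a task with $R_N-R^*\ge\beta_H\gamma(K,m+H-1)$.
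\end{theorem}

Thus $\rho_1-1$ and $\gamma$ agree up to universal constants for all $K$ and $m$. Classical estimates of $\gamma$ make the theorem explicit.

\begin{corollary}[Rates]\label{cor:rates}
Fix $H$ and $\alpha>1$.
\begin{enumerate}
\item A Bayes-consistent model of order one exists if and only if $m\ge K-1$. At order $H$, consistency requires $m+H\ge K$.
\item If $2(m+H)\le K\le m^\alpha$, then $\rho_H(K,m)=1+\Theta(m^{-1/2})$.
\item For all $K\ge2(m+H)$,
\[
\Omega\Big(\min\Big\{1,\sqrt{\tfrac{\log K}{m\log m}}\Big\}\Big)\le\rho_H(K,m)-1\le O\Big(\min\Big\{1,\sqrt{\tfrac{\log K}{m}}\Big\}\Big).
\]
\end{enumerate}
The implied constants depend only on $H$ and, in the second part, on $\alpha$.
\end{corollary}

\subsection{Optimality of One-Nearest Neighbor}
For large vocabularies we can determine the factor exactly.

\begin{theorem}[The Cover--Hart barrier]\label{thm:nn}
\leavevmode
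\begin{enumerate}
\item If $K>100^m$, then $\rho_1(K,m)=2$, and 1-NN attains this value.
\item If $K\le2^m$, then $\rho_1(K,m)\le1.53$.
\item For every $K$, $\rho_2(K,2)\le1.53$.
\end{enumerate}
\end{theorem}

The first two parts place the threshold at $m=\Theta(\log K)$. Below it, extra width buys nothing, since 1-NN is already available at $m=2$. The third part shows that the restriction to order one is necessary. A second head that reads the labels can break the barrier at $2$, although it remains subject to Theorem~\ref{thm:main}.

The hard tasks in both theorems repeat one input and have noisy labels, as when a phrase recurs with different continuations. For models of the form learned in \citet{athreya2026}, any input law will do, including the uniform one.

\begin{corollary}[Arbitrary input law]\label{cor:inputs}
Suppose $z=\sum_{j\le N}q_j(\bx)u_{c_j}$, where $u_1,\dots,u_K\in\R^m$, $q_j\ge0$ and $\sum_jq_j>0$. Fix $N$ and any input law $\nu$.
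\begin{enumerate}
\item Some task $P_{\nu,\eta}$ has $R_N-R^*\ge\beta_1\gamma(K,m)$.
\item Let $r\ge3$ be an integer with $K>r^m$. Then either the model always errs on some noiseless task $P_{\nu,\eta}$, or some such task has $R^*=1/r$ and $R_N\ge(2-2/r)R^*$. The last quantity is the risk of 1-NN on that task.
\end{enumerate}
\end{corollary}

\subsection{Training on Nearest-Neighbor Labels and on True Labels}
The upper bounds of Theorem~\ref{thm:main} are reached by training on 1-NN targets. The next statement adapts the scaling identity of \citet{athreya2026} to an arbitrary code.

\begin{proposition}[Training with any code]\label{prop:train}
Fix a nonconstant code $u_1,\dots,u_K\in\R^m$. Use one head with values $u_{c_j}$, weights $\exp(x_j^\top Wx_{N+1})$ and a masked query. Train at a fixed context length $N_0\ge2$, with independent uniform inputs and labels, on the population loss $\frac12\E\|z-u_{c_{i^*}}\|^2$, where $i^*$ is the nearest neighbor. Gradient descent from $W^0=0$, with any constant step size, gives $W^t=\xi_tI$ with $\xi_t\uparrow\infty$ and $\xi_t=O(t)$.
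\end{proposition}

Using $W^{\lceil\log N\rceil}$ at test length $N$ gives the kernel rule in the proof of Theorem~\ref{thm:main}. Letting $t\to\infty$ instead, with the circle code of that proof, gives 1-NN on every prompt without distance ties.

One might hope to do better with a deep network and true labels. Under cross entropy this fails.

\begin{theorem}[Cross entropy at any depth]\label{thm:ce}
Fix $A\in\R^{K\times m}$, an input law $\nu$, and a prior with full support on the probability vectors $\eta$. Draw pretraining prompts from $P_{\nu,\eta}$, with $\eta$ from the prior. For each $N$, let $z_N$ minimize the expected cross entropy of $\operatorname{softmax}(Az_N)$ against $c_{N+1}$, over all measurable maps from prompts to $\R^m$. Then $f=\argmax Az_N$ satisfies
\[
\rho(f)\ge\max\{1+\gamma(K,m)/16,\ K^{1/m}-1\}.
\]
This remains true if the factor is measured only on the tasks $P_{\nu,\eta}$.
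\end{theorem}

When $K>3^m$, one layer that imitates 1-NN therefore has a better guarantee than an unrestricted network fitted to the true labels through a head of the same width.

\section{Discussion, Limitations, and Future Work}

The simplex is necessary for consistency of a one-head model. A narrower model pays its distance to the simplex, until that price reaches the price of copying one neighbor. In the range typical of language models, where $K$ is polynomial in $m$, the worst-case excess risk is of order $m^{-1/2}$. Exact optimality of 1-NN concerns exponentially large vocabularies.

The bounds are worst-case over tasks, so a code adapted to a known family of tasks can do better. For the general model \eqref{eq:model}, our hard tasks have an atom. The constant $\beta_H$ decays rapidly with the number of label-aware heads, and we do not know its true order. The factor $\sqrt{\log m}$ between the explicit bounds is the existing gap in estimates of $\gamma$. We have not optimized the base $100$.

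A polynomial feedforward map of degree $p\ge1$ can be inserted before the head. The proof of Lemma~\ref{lem:poly} then applies with $pH$ in place of $H$, and so does the lower bound in Theorem~\ref{thm:main}. That theorem does not cover ReLU networks or a second softmax layer, for which we have only Theorem~\ref{thm:ce}.

\appendix
\section{Proof of the Optimal Risk Theorem}

The standard facts used below are stated in Appendix~\ref{app:aux}.

\subsection{Polynomial Reduction}
\begin{proof}[Proof of Lemma~\ref{lem:poly}]
Multiply $Az$ by the product of $Z_h$ over the label-aware heads, and call the result $\Lambda$. The multiplier is positive, so $\hat c=\argmax\Lambda$. Each numerator and each normalizer in \eqref{eq:model} is a sum of functions of single labels. Hence $\Lambda$ is a sum of functions that take values in $\operatorname{range}(A)$ and each depend on at most $H$ labels. Its expectation under $\eta^{\otimes N}$ is a polynomial in $\eta$ of degree at most $H$. Multiplying lower-degree terms by powers of $\sum_c\eta_c$ gives a homogeneous polynomial $L$ with the same values on probability vectors.

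Suppose $b=\argmax L(\eta)\ne a$, and put $g=\Lambda_a-\Lambda_b$. Either $\E g<0$, or $\E g=0$ and $b<a$. In both cases $g\le\E g$ implies $\hat c\ne a$. If $g$ is almost surely constant, this event is certain. Otherwise Lemma~\ref{lem:moments}(a,b), applied to $\E g-g$, gives it probability at least $\frac14(\alpha/9)^H$.
\end{proof}

\subsection{Extracting the Simplex}
\begin{proof}[Proof of Lemma~\ref{lem:rank}]
We may assume $K\ge m+H+1$, since otherwise $\gamma(K,m+H-1)=0$. Write
\[
L(v)=\sum_{c_1,\dots,c_H}F(c_1\cdots c_H)\,v_{c_1}\cdots v_{c_H},
\]
where $F$ is symmetric and takes values in $V$. We regard $F$ as a function on multisets $S$ of size $H$. The tests have different modes, so some $F(S)$ is not a multiple of $\one$. Rescale so that
\[
\max_{S,a,b}|F_a(S)-F_b(S)|=1.
\]

\emph{Step 1: identities at a tie.}
Fix $a,b,T,y$ as in \eqref{eq:test}, and let $g=L_a-L_b$. The polynomial $g$ is nonnegative at the vector \eqref{eq:test}. It is nonpositive at the vector obtained by exchanging $a$ and $b$. Both vectors have $\ell_1$ norm at most $H+2$ and lie at $\ell_1$ distance $2\tau$ from their midpoint. On this $\ell_1$ ball, $g$ is Lipschitz with constant $H(H+2)^{H-1}$. Therefore
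\[
\Big|g\Big(e_a+e_b+\sum_{t\in T}y_te_t\Big)\Big|\le2H(H+2)^{H-1}\tau\qquad\text{for all }y\in Y^T.
\]
The polynomial in $y$ on the left has at most $H$ variables and degree at most $H$ in each. Since $|Y|=H+1$, Lagrange interpolation bounds all its coefficients by $\delta:=C'_H\tau$, where $C'_H$ depends only on $H$.

Let $0\le k\le H$, and let $R$ be a multiset of size $H-k$ that avoids $a$ and $b$. Take $T$ to be its support. The coefficient of $y^R$ is a positive integer times the sum below, so
\begin{equation}\label{eq:tie}
\Big|\sum_{i=0}^k\binom ki\,(F_a-F_b)(a^ib^{k-i}R)\Big|\le\delta.
\end{equation}

For each $S$, choose a class $o\notin S$ and replace $F(S)$ by $F(S)-F_o(S)\one$. This preserves \eqref{eq:tie}, and now $F(S)\in V+\R\one$. The case $k=0$ of \eqref{eq:tie} gives
\begin{equation}\label{eq:local}
|F_a(S)|\le\delta\qquad\text{whenever }a\notin S.
\end{equation}
By the normalization, some entry satisfies $|F_a(S)|\ge1/2$.

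\emph{Step 2: one large entry gives a large entry for every class outside it.}
Set $w_0=(2H)^{-H}/2$ and $w_1=2^{-H}w_0/5$. If $\delta\ge w_1$, then $\gamma\le1\le\delta/w_1$ and we are done. Assume $\delta<w_1$.

Choose $(a,S_0)$ to maximize $(2H)^{-k}|F_a(S_0)|$, where $k$ is the multiplicity of $a$ in $S_0$. Put $w=|F_a(S_0)|$. Then $w\ge w_0\ge10\delta$, so $k\ge1$ by \eqref{eq:local}. Write $S_0=a^kR$.

Fix any $b\notin S_0$ and put $S_i^b=a^ib^{k-i}R$. Maximality gives $|F_a(S^b_i)|\le(2H)^{i-k}w$. Thus
\[
\Big|\sum_{i=0}^k\binom kiF_a(S^b_i)\Big|
\ge w\Big(2-\big(1+\tfrac1{2H}\big)^k\Big)\ge(2-\sqrt e)\,w\ge0.35\,w.
\]
By \eqref{eq:tie}, the same sum with $F_b$ in place of $F_a$ has absolute value at least $w/4$. The binomial coefficients sum to at most $2^H$, so
\begin{equation}\label{eq:large}
|F_b(S_i^b)|\ge w_1\qquad\text{for some }i.
\end{equation}
Here $i<k$, by \eqref{eq:local} and $b\notin S_0$.

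\emph{Step 3: an approximate identity matrix.}
Let $X$ be the support of $R$ if $k=1$, and the support of $S_0$ if $k\ge2$. In both cases $|X|\le H-1$. Every $b\notin X$ has a multiset $S^b$, supported in $X\cup\{b\}$, with $|F_b(S^b)|\ge w_1$. This follows from \eqref{eq:large}, except when $k=1$ and $b=a$, where we use $S_0$.

For $b\notin X$, let $p^b$ be $F(S^b)/F_b(S^b)$ with its coordinates in $X$ set to zero. For $b\in X$, let $p^b=e_b$. By \eqref{eq:local}, the matrix $M$ with columns $p^b$ satisfies $\|M-I\|_{\max}\le\delta/w_1$. Its columns lie in $V+\R\one+\operatorname{span}\{e_t:t\in X\}$. Since $J\one=0$, we obtain
\[
\rank(JM)\le m+H-1,\qquad\|JM-J\|_{\max}\le2\delta/w_1.
\]
Take $C_H=\max\{2,2C'_H/w_1\}$.
\end{proof}

\subsection{Lower and Upper Bounds}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Lower bound.}
Let $\gamma=\gamma(K,m+H-1)$. We may assume $\gamma>0$, and set $\tau=\gamma/(2C_H)\le1/4$. Let $\nu$ be a point mass, so that $\bx$ is deterministic. Fix $N$ and take $L$ from Lemma~\ref{lem:poly}. By Lemma~\ref{lem:rank}, there is a $\tau$-test $\eta$ whose mode differs from $\argmax L(\eta)$. On $P_{\nu,\eta}$, the model misses the mode with probability at least
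\[
p_H=\tfrac14\big(9(2H+2)(H+2)\big)^{-H}.
\]
Each miss costs at least $2\tau/(H+2)$ in conditional risk. Hence $R_N-R^*\ge\beta_H\gamma$, with $\beta_H=p_H/(C_H(H+2))$. The family of tests is finite and does not depend on $N$, so one test works for infinitely many $N$. Since $R^*\le1$, this gives $\rho(f)\ge1+\beta_H\gamma$.

\emph{Upper bound.}
Place the codes $u_c$ at distinct points of the unit circle, use them as the rows of $A$, and attend only to the nearest neighbor. This is 1-NN, so $\rho_H\le2$.

It remains to treat $\gamma=\gamma(K,m)\le1/6$. Choose $B=AU$, with $U\in\R^{m\times K}$ and $\|B-J\|_{\max}=\gamma$. Use the columns of $U$ as values, mask the query, and use weights $\exp(\xi_N\ip{x_j}{x_{N+1}})$ with $\xi_N\to\infty$ and $\xi_N=O(\log N)$. The logits are $B\hat\eta$, where $\hat\eta$ is the Gaussian kernel estimate of $\eta=\eta(x_{N+1})$. Each logit satisfies $|(B\hat\eta)_a-\hat\eta_a+1/K|\le\gamma$.

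Put $r=1-\max_c\eta_c$ and $\Delta=\max_c\eta_c-\eta_{\hat c}$. Then $\Delta\le2\gamma+2\|\hat\eta-\eta\|_\infty$. If $\Delta>0$, then $\eta_{\hat c}\le r$, so $1\le2r+\Delta$. In that case $\Delta\le2\gamma(2r+\Delta)+2\|\hat\eta-\eta\|_\infty$. In all cases, therefore,
\[
\Delta\le6\gamma r+3\|\hat\eta-\eta\|_\infty.
\]
Take expectations and apply Lemma~\ref{lem:local}(b).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
The first part follows because $\gamma(K,m)=0$ exactly when $m\ge K-1$, and the kernel rule above is then consistent. The other parts follow from Theorem~\ref{thm:main} and Lemma~\ref{lem:gamma}.
\end{proof}

\section{Optimality of One-Nearest Neighbor}

Let $D_a=\{\ell\in\R^K:\argmax\ell=a\}$. These sets are convex and disjoint. The next lemma is the volume argument of \citet{danzer1962}.

\begin{lemma}[Packing]\label{lem:pack}
Let $\mu_1,\dots,\mu_K$ lie in a space of dimension at most $m$, with convex hull $Q$. If $0<\lambda<1$ and $K\lambda^m>1$, then two of the sets $(1-\lambda)\mu_a+\lambda Q$ intersect. Consequently, if the $\mu_a$ lie in $\R^K$, there are $a,b$, possibly equal, with $(1-\lambda)\mu_a+\lambda\mu_b\notin D_a$.
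\end{lemma}
\begin{proof}
The first claim is immediate if $Q$ is a point. Otherwise each set lies in $Q$ and has relative volume at least $\lambda^m$, so the sets cannot be disjoint. If the second claim failed, convexity would place each set inside its own $D_a$.
\end{proof}

We also use the following calculation. For $\eta=(1-\varepsilon)e_a+\varepsilon e_b$ with $a\ne b$ and $\varepsilon<1/2$, the task $P_{\nu,\eta}$ has
\begin{equation}\label{eq:two}
R^*=\varepsilon,\qquad R_N\ge\varepsilon+(1-2\varepsilon)\,\Pp(\hat c\ne a).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:nn}, part 1]
We must show that $\rho(f)\ge2$ for every model of order one. Let $\nu$ be a point mass. As in Lemma~\ref{lem:poly}, the prediction is the argmax of $\Lambda=\sum_{j\le N}\phi_j(c_j)$, where each $\phi_j$ takes values in $\operatorname{range}(A)$. Put $\mu_a=\sum_j\phi_j(a)$.

If $\mu_a\notin D_a$ for some $a$ and infinitely many $N$, the noiseless task with label $a$ gives $\rho(f)=\infty$. Otherwise, for all large $N$, Lemma~\ref{lem:pack} with $\lambda=1/100$ gives $a\ne b$ such that
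\[
c:=\argmax\big((1-\lambda)\mu_a+\lambda\mu_b\big)\ne a.
\]
On prompts with labels in $\{a,b\}$, write $B_j=1\{c_j=b\}$ and
\[
\Lambda_a-\Lambda_c=\theta-\sum_jB_js_j,\qquad\Sigma=\sum_js_j.
\]
Since $\mu_a\in D_a$, we have $\theta\ge0$. The choice of $c$ gives $\Sigma\ge100\theta$. Moreover $\Sigma>0$: if $\theta=0$, then $a<c$, so $c$ can beat $a$ only strictly. Rescale so that $\|s\|_2+\Sigma=1$.

Let $\pi_N(\varepsilon)=\Pp(\sum_jB_js_j>\theta)$ for independent Bernoulli$(\varepsilon)$ variables $B_j$. By \eqref{eq:two},
\begin{equation}\label{eq:ratio}
\frac{R_N}{R^*}\ge1+(1-2\varepsilon)\frac{\pi_N(\varepsilon)}\varepsilon.
\end{equation}
Pass to a subsequence along which $a,b$ are fixed, $\theta\to\theta_\infty$, and one of the following cases always holds.

\emph{Case 1: $\theta_\infty=0$.}
Fix an integer $r>32$. Assign the positions independently and uniformly to $r$ groups, and let $S_l$ be the sum of $s_j$ over group $l$. Each $S_l$ exceeds $\theta$ with probability $\pi_N(1/r)$. Put $G=\sum_lS_l^2$. The events that two given positions share a group are pairwise independent, each with probability $1/r$. Thus
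\[
\E G=(1-\tfrac1r)\|s\|_2^2+\tfrac1r\Sigma^2\ge\max\{\tfrac12\|s\|_2^2,\tfrac1{2r}\},
\qquad\operatorname{Var}G\le\tfrac2r\|s\|_2^4.
\]
By Chebyshev's inequality, $G>1/(4r)$ with probability at least $1-32/r$.

If every $S_l\le\theta$, then $\sum_lS_l>0$ forces every $S_l\ge-(r-1)\theta$, and so $G\le r^3\theta^2$. This is below $1/(4r)$ for large $N$. A union bound now gives $r\pi_N(1/r)\ge1-32/r$. By \eqref{eq:ratio}, $\rho(f)\ge1+(1-2/r)(1-32/r)$. Let $r\to\infty$.

\emph{Case 2: $\theta_\infty>0$ and some $s_i>3\theta/2$.}
The sum $Z=\sum_{j\ne i}B_js_j$ has $|\E Z|\le\varepsilon$ and $\operatorname{Var}Z\le\varepsilon$, so $\E Z^2\le2\varepsilon$. Therefore
\[
\pi_N(\varepsilon)\ge\varepsilon\,\Pp(Z>-\theta/2)\ge\varepsilon(1-8\varepsilon/\theta^2).
\]
Apply \eqref{eq:ratio}, letting first $N\to\infty$ and then $\varepsilon\to0$.

\emph{Case 3: $\theta_\infty>0$ and every $s_j\le3\theta/2$.}
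Take $\varepsilon=1/40$. Let $I$ index the $40$ most negative coefficients, or all negative coefficients if there are fewer. Let $w$ be the largest magnitude of a negative coefficient outside $I$, with $w=0$ if there is none. Then $\sum_{j\notin I}s_j\ge100\theta+40w$.

Put $M=3\theta/2+w$ and $Z=\sum_{j\notin I}B_js_j$. The centered summands of $Z$ are bounded by $M$, and $\E Z\ge\theta+M$. Lemma~\ref{lem:moments}(c) gives $\Pp(Z>\theta)\ge1/13$. Independently, all $B_j$ with $j\in I$ vanish with probability at least $(39/40)^{40}>0.36$. By \eqref{eq:ratio},
\[
\rho(f)\ge1+38\cdot0.36/13>2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nn}, parts 2 and 3]
Consider any rule that outputs $a$ whenever at least two of the three nearest neighbors have label $a$. Put $p=\max_c\eta_c(x)$. By Lemma~\ref{lem:local}(a), its limiting risk is at most
\[
\E[1-p(3p^2-2p^3)]=\E[(1-p)(1+p+p^2-2p^3)]\le1.53\,R^*.
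\]
The second factor is largest at $p=(1+\sqrt7)/6$, where it is below $1.53$. It remains to implement such a rule.

If $K\le2^m$, choose distinct codes $u_c\in\{\pm1\}^m$ and use them as the rows of $A$. Average the codes of the three nearest neighbors. If two have label $a$, then $z$ has the sign pattern of $u_a$, and $a$ is the unique argmax.

For part 3, put $t_c=4^c$. A label-blind head sums $t_{c_j}$ over the three nearest neighbors. A second head gives these neighbors weights $\omega^{c_j}$ and values $-t_{c_j}$. Let $y$ be the total output, and let $a$ be the median of the three labels. As $\omega\to\infty$, the second head cancels the largest term, so $y$ tends to a point of $(t_a,2t_a]$. That point is strictly closer to $t_a$ than to any other $t_c$. There are finitely many label triples, so one finite $\omega$ works for all of them. With $z=(y,1)$ and logits $2t_cy-t_c^2$, the model outputs the median. This equals the majority label whenever there is one.
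\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:inputs}]
Normalizing the $q_j$ to sum to one does not change the prediction. The polynomial in Lemma~\ref{lem:poly} is then $L(\eta)=\sum_c\eta_c\mu_c$, with $\mu_c=Au_c$, for every $\bx$. The test found in the proof of Theorem~\ref{thm:main} therefore works for all $\bx$ simultaneously. This proves the first part.

For the second, apply Lemma~\ref{lem:pack} with $\lambda=1/r$. If $b=a$, the model always errs on the noiseless task with label $a$. Otherwise, split the positions at random into $r$ groups. Form $r$ prompts, the $l$-th having label $b$ on group $l$ and label $a$ elsewhere. Their logits average to $(1-\lambda)\mu_a+\lambda\mu_b\notin D_a$. By convexity, at least one prompt is not classified as $a$. Each prompt has independent labels with law $(1-\lambda)e_a+\lambda e_b$, so $\Pp(\hat c\ne a)\ge1/r$. Now use \eqref{eq:two}.
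\end{proof}

\section{Training}

\begin{proof}[Proof of Proposition~\ref{prop:train}]
Let $q$ be the vector of normalized attention weights, and let $\sigma^2>0$ be the total variance of $u_c$ for uniform $c$. The entries of $q-e_{i^*}$ sum to zero and do not depend on the labels. Hence the loss equals $\frac{\sigma^2}2\E\|q-e_{i^*}\|^2$. It is invariant under $W\mapsto OWO^\top$ for orthogonal $O$, so its gradient at $\xi I$ is a multiple of $I$.

Put $g_j=\ip{x_{i^*}-x_j}{x_{N_0+1}}\in[0,2]$ and $\bar g=\sum_jq_jg_j$. At $W=\xi I$ we have $dq_j/d\xi=q_j(\bar g-g_j)$, and so
\[
-\frac d{d\xi}\,\frac12\|q-e_{i^*}\|^2=(q_{i^*}-\|q\|^2)\,\bar g+\sum_jq_j^2g_j.
\]
For $\xi\ge0$, the largest weight is $q_{i^*}$, so this expression lies in $(0,4]$ almost surely. Thus $\xi_{t+1}-\xi_t$ is a positive, bounded, continuous function of $\xi_t\ge0$. The increasing sequence $\xi_t$ can have no finite limit.
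\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ce}]
We may assume that $\rho=\rho(f)$ is finite. We use the null-space method familiar from surrogate losses and linear sketches \citep{ramaswamy2016,nelson2014}.

\emph{Claim.} If $\eta^+$ and $\eta^-$ are probability vectors with $A^\top\eta^+=A^\top\eta^-$, then some class $k$ satisfies
\begin{equation}\label{eq:same}
1-\eta^\pm_k\le\rho\,(1-\max_c\eta_c^\pm)\qquad\text{for both signs}.
\end{equation}

Let $\bar\eta_N$ be the posterior mean of $\eta$. Its entries are positive, and optimality means that
\[
A^\top\operatorname{softmax}(Az_N)=A^\top\bar\eta_N.
\]
Let $Q$ be the convex hull of the rows of $A$. By Lemma~\ref{lem:bayes}(a), the logits modulo constants are a homeomorphic function of $A^\top\bar\eta_N$ on the relative interior of $Q$. Each pairwise logit difference is either identically zero or has a nowhere dense zero set. The prediction is therefore a function $\psi(A^\top\bar\eta_N)$ that is locally constant on a dense open subset $\Omega$ of that relative interior.

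For $0<t<1$, choose a positive probability vector $\pi$ such that the common image of $\eta_t^\pm=(1-t)\eta^\pm+t\pi$ under $A^\top$ lies in $\Omega$. By Lemma~\ref{lem:bayes}(b), the predictions on the two tasks $P_{\nu,\eta_t^\pm}$ converge almost surely to the same class. So \eqref{eq:same} holds for $\eta_t^\pm$. Let $t\to0$ along a sequence on which this class is constant. This proves the claim.

\emph{First bound.}
Assume $\gamma=\gamma(K,m)>0$, and put $V=\operatorname{range}(A)$. Some column $Je_a$ has $\ell_\infty$ distance at least $\gamma/2$ from $V+\R\one$. Otherwise, approximating each column and multiplying on the left by $J$ would contradict the definition of $\gamma$. By duality, there is $v$ with
\[
A^\top v=0,\qquad\one^\top v=0,\qquad\|v\|_1\le1,\qquad v_a\ge\gamma/2.
\]
Choose $b$ with $v_b<0$. Define a probability vector $w$ by $w_c=|v_c|/8$ for $c\ne a,b$, and $w_a=w_b$. Then $w_a\ge7/16$. The probability vectors $\eta^\pm=w\pm v/8$ have modes $a$ and $b$ respectively, each leading by at least $\gamma/16$. The class $k$ in \eqref{eq:same} misses one of these modes, so $\rho\ge1+\gamma/16$.

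\emph{Second bound.}
Let $K^{-1/m}<\lambda<1$, and apply Lemma~\ref{lem:pack} to the rows of $A$. It gives $a\ne b$ and probability vectors $\eta^\pm$ with the same image, such that $\eta^+_a\ge1-\lambda$ and $\eta^-_b\ge1-\lambda$. The class $k$ differs from $a$ or from $b$, so \eqref{eq:same} gives $1-\lambda\le\rho\lambda$. Let $\lambda\downarrow K^{-1/m}$.
\end{proof}

\section{Auxiliary Results}\label{app:aux}

\begin{lemma}[Fourth moments]\label{lem:moments}
\leavevmode
\begin{enumerate}
\item[(a)] If $\E Z=0$ and $0<\E Z^4<\infty$, then $\Pp(Z>0)\ge(\E Z^2)^2/(4\E Z^4)$.
\item[(b)] Consider independent finite-valued variables whose nonzero probabilities are at least $\alpha$. If $Z$ is a sum of functions that each depend on at most $H$ of them, then $\E Z^4\le(9/\alpha)^H(\E Z^2)^2$.
\item[(c)] If $Z$ is a finite sum of independent centered variables bounded in absolute value by $M>0$, then $\Pp(Z>-M)\ge1/13$.
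\end{enumerate}
\end{lemma}
\begin{proof}
Part (b) is hypercontractivity \citep[Theorem~10.21]{odonnell2014}. Parts (a) and (c) are the standard fourth-moment method; see \citet{he2010}. For (a), H\"older's inequality gives $\E|Z|\ge(\E Z^2)^{3/2}/(\E Z^4)^{1/2}$, while $\frac12\E|Z|=\E Z_+\le(\E Z^2\,\Pp(Z>0))^{1/2}$. For (c), put $\sigma^2=\E Z^2$, so that $\E Z^4\le3\sigma^4+M^2\sigma^2$. If $\sigma^2\ge12M^2$, part (a) gives probability at least $3/37$. Otherwise Cantelli's inequality gives $\Pp(Z\le-M)\le12/13$.
\end{proof}

\begin{lemma}[Local averaging]\label{lem:local}
The following hold for every task.
\begin{enumerate}
\item[(a)] For fixed $i$, the $i$-th nearest neighbor satisfies $\E\|\eta(x_{(i)})-\eta(x_{N+1})\|_1\to0$ \citep[Lemma~5.4]{devroye1996}.
\item[(b)] The Gaussian kernel estimate with bandwidth $h_N\to0$ and $Nh_N^d\to\infty$ satisfies $\E\|\hat\eta(x_{N+1})-\eta(x_{N+1})\|_1\to0$ \citep{devroye1989}. On the sphere, the weights $\exp(\xi_N\ip{x_j}{x_{N+1}})$ give this estimate with $h_N=\xi_N^{-1/2}$.
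\end{enumerate}
\end{lemma}

\begin{lemma}[Exponential families and posteriors]\label{lem:bayes}
\leavevmode
\begin{enumerate}
\item[(a)] The map $\ell\mapsto A^\top\operatorname{softmax}(\ell)$ is a homeomorphism from $\operatorname{range}(A)$, modulo constant vectors, onto the relative interior of the convex hull of the rows of $A$ \citep[Theorem~3.6]{brown1986}.
\item[(b)] On a finite label set, the posterior mean under a prior with full support converges almost surely to the sampling distribution, for every sampling distribution \citep{freedman1963}.
\end{enumerate}
\end{lemma}

\begin{lemma}[Size of $\gamma$]\label{lem:gamma}
For $2\le m\le K/2$ and a universal constant $\beta>0$,
\[
\beta\max\Big\{m^{-1/2},\ \min\Big\{1,\sqrt{\tfrac{\log K}{m\log m}}\Big\}\Big\}\le\gamma(K,m)\le4\sqrt{\tfrac{\log K}m}.
\]
If $K\le m^\alpha$, then also $\gamma(K,m)=O_\alpha(m^{-1/2})$.
\end{lemma}
\begin{proof}
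For the lower bounds, assume $\gamma\le1/20$. If $B$ attains $\gamma$, then $M=B+\one\one^\top/K$ has rank at most $m+1$ and is entrywise within $\gamma$ of $I$. As in \citet{welch1974}, the inequality $(\operatorname{tr}M)^2\le\rank(M)\|M\|_F^2$ gives
\[
(m+1)\gamma^2\ge(1-\gamma)^2-\tfrac{m+1}K(1+\gamma)^2\ge0.07.
\]
\citet[Theorem~1.1]{alon2009} proved that a $K\times K$ matrix with diagonal entries at least $1/2$ and other entries at most $\varepsilon$ in absolute value has rank $\Omega(\log K/(\varepsilon^2\log(1/\varepsilon)))$, provided $1/(2\sqrt K)\le\varepsilon<1/4$. The last display allows $\varepsilon=2\gamma$ and gives $\log(1/\varepsilon)=O(\log m)$. This proves the other lower bound.

For the upper bounds, suppose $K$ unit vectors in $\R^m$ have Gram matrix $G$, with off-diagonal entries at most $\mu$ in absolute value. Then $B=JG$ shows that $\gamma\le2\mu$. Random sign vectors give $\mu\le2\sqrt{\log K/m}$, by Hoeffding's inequality and a union bound.

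Finally, let $m\ge16$ and choose a prime $p\in[\sqrt m/2,\sqrt m]$. Following \citet{devore2007}, take the normalized indicator vectors of the graphs of polynomials of degree at most $r$ over $\mathbb F_p$. These are $p^{r+1}$ vectors in $\R^{p^2}$ with $\mu\le r/p$. Since $p\ge m^{1/4}$, the choice $r=\lceil4\alpha\rceil$ suffices. For $m<16$, use $\gamma\le1$.
\end{proof}

\end{document}
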